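# Rényi Differential Privacy as the Capacity of a Single Adversary in Quantitative Information Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the Kolmogorov–Nagumo extension of quantitative information flow, due to Zarrabian and Sadeghi, can explain Rényi differential privacy (RDP). We ask for one adversary, without side information, whose multiplicative capacity over all priors equals the RDP level of every channel. The secrets form a finite connected adjacency graph, and the order satisfies $1<\alpha<\infty$. We show that no axiomatic vulnerability achieves this, even after rescaling, when posteriors are averaged by a convex increasing function or a power mean. This corrects an identity stated with that framework. Adversaries who minimize a loss do achieve it. Local RDP is exactly the capacity of Shannon entropy, and of the Gini index, under the power mean of exponent $1-\alpha$. A bounded loss suffices if and only if the graph is complete multipartite. For every connected graph, we construct a continuous concave uncertainty whose capacity is exactly RDP. For power means and databases of $m$ records with at least three values each, the best possible Hölder exponent of such an uncertainty is exactly $1/(1+a+\dots+a^{m-1})$, where $a=\alpha/(\alpha-1)$.

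## I. Introduction

Quantitative information flow (QIF) measures a leak by its benefit to an adversary. The adversary is described by a gain or loss function, and leakage compares its performance before and after it sees a channel's output [2], [3]. The supremum of leakage over priors is the adversary's *capacity*.

Zarrabian and Sadeghi [1] allow the adversary to use Kolmogorov–Nagumo means in place of expectations, in line with the core-concave entropies of [4]. Their framework retains the continuity and convexity axioms of [3] and accounts for $\alpha$-leakage. Kamatsuka and Yoshida [5] have since treated further variants of $\alpha$-mutual information in a similar way. Another goal of [1] is to express the local form of Rényi differential privacy (RDP) [6] as the capacity of a fixed adversary.

### A. Motivation for This Paper

Each existing adversarial account of differential privacy (DP) and RDP uses something beyond one axiomatic adversary.

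- Local DP is a max-case capacity, once a supremum is also taken over randomized functions of the secret [7] or over gain functions [8].
- Gilani et al. [9] obtain local RDP from a supremum over randomized functions on alphabets of unbounded size. For central RDP, their adversary is also given all records but one.
- Bon et al. [10] recover RDP from the logarithmic score, using priors supported on two neighbors and conditioning on the true secret.
- Chatzikokolakis, Fernandes and Palamidessi [11] express pure DP as the max-case capacity of one function, which is unbounded and only quasi-convex.

The closest model for what we seek is Bayes security [12]. There, the worst ratio of posterior to prior $0$–$1$ risk equals one minus the largest total variation distance between two rows of the channel. The identity for local RDP in [1] would be a result of this kind, but it does not hold. We therefore ask which adversaries, if any, have RDP as their capacity.

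### B. Contributions and Organization of Results

Throughout, the adjacency graph is finite and connected, and $1<\alpha<\infty$.

1. Section III rules out axiomatic vulnerabilities when the outer mean is generated by a convex increasing function, a concave decreasing function, or a power. This holds even if equality with RDP is relaxed to a weak qualitative agreement.
2. Section IV proves that, for every channel $C$ with rows $C_x$,
$$\max_{x,x'}D_\alpha(C_x\|C_{x'})=\sup_{\pi:\,H(X)>0}\frac1{\alpha-1}\log\sum_y p(y)\left(\frac{H(X)}{H(X\mid Y=y)}\right)^{\alpha-1},$$
where $H$ is Shannon entropy. It also shows that bounded losses capture RDP on complete multipartite graphs and on no others, whichever means are used.
3. Section V constructs one uncertainty measure whose capacity is RDP on any given graph. This includes central RDP, with no side information and no restriction on priors.
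4. Section V also proves, for power means, a bound on the regularity of any such measure. On database graphs the bound matches our constructions, and the optimal Hölder exponent is exponentially small in the number of records. We give an analogue for pure DP.

## II. Background

Let $\mathcal X$ be a set of $n\ge2$ secrets, and let $\mathbb DS$ denote the distributions supported in $S\subseteq\mathcal X$. The point mass at $x$ is $e_x$. A prior $\pi$ and a channel $C$ with finitely many outputs determine output probabilities $p(y)$ and posteriors $\delta^y$. Outputs with $p(y)=0$ are omitted.

### A. Definitions and Results from QIF

**Definition 1.** A *vulnerability* is a continuous convex function $V:\mathbb D\mathcal X\to[0,\infty)$. An *uncertainty* is a continuous concave function $U:\mathbb D\mathcal X\to[0,\infty)$. Neither may vanish identically. Let $h$ be continuous and strictly monotonic on $(0,\infty)$, extended to $0$ by its limit, and put
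$$\widehat A_h[\pi,C]=h^{-1}\Big(\sum_yp(y)\,h\big(A(\delta^y)\big)\Big).$$
The multiplicative *capacities* are
$$\mathcal L_{h,V}(C)=\sup_{V(\pi)>0}\log\frac{\widehat V_h[\pi,C]}{V(\pi)},\qquad \mathcal L_{h,U}(C)=\sup_{U(\pi)>0}\log\frac{U(\pi)}{\widehat U_h[\pi,C]}.$$

The *power mean* of exponent $\gamma$ has $h(t)=t^\gamma$, or $h=\log$ if $\gamma=0$. The axiom MONO requires $\widehat V_h[\pi,C]\ge V(\pi)$.

In [1], a vulnerability arises from a gain $g$ and an inner mean $f$. Its counterpart for a loss $l\ge0$ is
$$U_{f,l}(\pi)=\inf_w f^{-1}\Big(\sum_x\pi_x f\big(l(w,x)\big)\Big),$$
where $f$ is continuous and strictly monotonic on $[0,\infty)$ with concave inverse. We may normalize $f$ to be increasing with $f(0)=0$. Every uncertainty is the infimum of its affine majorants. It therefore has this form with $f(t)=t$ and a possibly unbounded loss (cf. [3]).

Concavity and nonnegativity give
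$$\delta\ge\lambda\pi\ \text{coordinatewise}\quad\Longrightarrow\quad U(\delta)\ge\lambda U(\pi).\tag{1}$$
Call a nonempty set $S$ *null* if $U$ vanishes on $\mathbb DS$. By (1), $U(\pi)=0$ exactly when the support of $\pi$ is null. The set $\mathcal X$ is not null. If no set is null, then $\min U>0$, and the capacity is bounded over all channels.

### B. Rényi Differential Privacy

Let $G$ be a connected graph on $\mathcal X$, with adjacency $\sim$, distance $d$ and diameter $\bar d$. Put
$$r=\alpha-1,\qquad a=\frac{\alpha}{\alpha-1},\qquad s_k=\frac1{1+a+\dots+a^{k-1}}=\frac1{r(a^k-1)}.$$
For $t\ge0$, let $M_t(P,P')=\sum_{y:P_y>0}P_y^{1+t}(P'_y)^{-t}$. This quantity is jointly convex and at least $1$.

**Definition 2** ([6])**.** The RDP level of $C$ is
$$\mathcal R_G(C)=\max_{x\sim x'}D_\alpha(C_x\|C_{x'})=\frac1r\log\max_{x\sim x'}M_r(C_x,C_{x'}).$$

The complete graph gives local RDP. Central RDP uses the *database graph* on $\{1,\dots,v\}^m$, where neighbors differ in one record.

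Our lower bounds need much less than equality with $\mathcal R_G$.

**Definition 3.** A capacity $\mathcal L$ *tracks* $\mathcal R_G$ if, along every sequence of channels:

- **(T1)** $\mathcal R_G\to\infty$ implies $\mathcal L\to\infty$;
- **(T2)** $\mathcal R_G\to0$ implies $\limsup\mathcal L<\infty$.

Any increasing unbounded rescaling of $\mathcal R_G$ tracks it. So does any approximation within fixed multiplicative and additive constants.

The *test channel with column $c$* outputs $1$ with probability $c_x$ on input $x$, and outputs $0$ otherwise. If $0<c_x\le\frac12$ for all $x$, then
$$p(1)\le\max c,\qquad \delta^1\ge\frac{\min c}{\max c}\,\pi,\qquad \tfrac12\pi\le\delta^0\le2\pi.\tag{2}$$
As $\max c\to0$,
$$e^{r\mathcal R_G}=1+o(1)+\max_{x\sim x'}\big(c_x^a/c_{x'}\big)^r.\tag{3}$$

## III. A Critical Review of the Gain-Based Derivation of Rényi LDP

In [1, Sec. V-B], local RDP is identified with $\mathcal L_{h,V}$ for $V=\exp(-H_\alpha)$ and $h(t)=t^{\alpha-1}$, where $H_\alpha$ is Rényi entropy. Since $1/n\le V\le1$, this capacity is at most $\log n$, whereas local RDP is unbounded. The argument in [1, App. C] would need the prior to concentrate on one secret while its $\alpha$-tilt concentrates on another. That cannot happen on a fixed alphabet.

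Changing the gain function does not repair the identity.

**Theorem 1.** *Let $V$ be a vulnerability. Let $h$ be convex and increasing, concave and decreasing, or the generator of a power mean. If MONO holds, then $\mathcal L_{h,V}$ does not track $\mathcal R_G$.*

*Proof.* Suppose it does. By (T1), $V$ has a zero $\mu$. Let $T$ be its support.

By continuity, some full-support prior $\pi$ has $V(\pi)>0$. A column proportional to $\mu_x/\pi_x$ gives $\delta^1=\mu$. A power mean of exponent $\gamma\le0$ would then vanish, contradicting MONO. In every remaining case,
$$\widehat V_h\ge p(1)^{1/\gamma}V(\delta^1)$$
for a fixed $\gamma>0$. For the first two classes of $h$, this is Jensen's inequality with $\gamma=1$.

Let $\pi\cdot v$ denote the distribution proportional to $\pi_xv_x$. Applying (T2) to columns $v/2$ near the constant $\frac12$ gives $\epsilon\in(0,1)$ and $B<\infty$ such that
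$$V(\pi\cdot v)\le B\,V(\pi)\quad\text{whenever }V(\pi)>0\text{ and }v\in[1-\epsilon,1]^{\mathcal X}.\tag{4}$$

We claim that $V$ vanishes on $\mathbb DT$. Otherwise, take $\nu\in\mathbb DT$ with $V(\nu)>0$, and let $\mu'$ be the last zero on the segment from $\mu$ to $\nu$. Its support is $T$. Any two points $\pi,\pi'$ lying just beyond $\mu'$ therefore satisfy $\pi'=\pi\cdot v$ with $v$ as in (4). Letting $\pi\to\mu'$ gives $V(\pi')=0$, a contradiction.

It follows that $T\ne\mathcal X$. The test channel with column $\epsilon\mathbf 1_T$ has $\mathcal R_G=\infty$, because some edge leaves $T$. However, $V(\delta^1)=0$ whenever output $1$ can occur, and $V(\delta^0)\le BV(\pi)$ by (4). The capacity of this channel is at most $\log B$, contradicting (T1). ∎

**Remark 1.** Theorem 1 covers every $h\neq f$ admitted in [1], as well as the power means used there. Finiteness of $V$ is essential. With ordinary averaging, the unbounded function $\sum_{x\sim x'}\pi_x^\alpha\pi_{x'}^{1-\alpha}$ has capacity $r\mathcal R_G$ over full-support priors. This only restates the odds-ratio interpretation in [6]. The difficulty lies in meeting the axioms.

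## IV. Bringing Rényi LDP into QIF

We now turn to losses, with the outer mean
$$h_\alpha(t)=t^{1-\alpha}=t^{-r}.$$
For every uncertainty $U$, the function $U^{-r}$ is convex. The resulting leakage is therefore nonnegative and satisfies the data-processing inequality.

### A. Combining Uncertainty Measures

Let $\pi$ have full support, and suppose that
$$\chi:=e^{r\mathcal R_G(C)}-1<\infty.$$
Since $G$ is connected, every nonzero column of $C$ is strictly positive. For a function $A$ that is positive on full-support distributions, define
$$\mathcal E(A)=\sum_yp(y)\Big(\frac{A(\pi)}{A(\delta^y)}\Big)^r-1.$$
Call $A$ *dominated* if $\mathcal E(A)\le\chi$ for all such $\pi$ and $C$.

Define the soft minimum $\operatorname{smin}_i t_i=(\sum_it_i^{-r})^{-1/r}$, with value $0$ if some $t_i=0$. It is concave, nondecreasing, and $1$-Lipschitz in each argument.

**Lemma 1.** *We have*
$$(A+B)(\pi)\,\mathcal E(A+B)\le A(\pi)\mathcal E(A)+B(\pi)\mathcal E(B),\tag{5}$$
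$$\mathcal E(\operatorname{smin}_iA_i)=\sum_i\frac{A_i(\pi)^{-r}}{\sum_jA_j(\pi)^{-r}}\,\mathcal E(A_i).\tag{6}$$
*Hence positive multiples, sums and soft minima of dominated functions are dominated.*

*Proof.* The ratio $(A+B)(\delta^y)/(A+B)(\pi)$ is an average of the two separate ratios, with weights proportional to $A(\pi)$ and $B(\pi)$. Convexity of $t^{-r}$ gives (5). Identity (6) follows by substitution. ∎

**Lemma 2.** *Let $U$ be a dominated uncertainty. Suppose that, for each ordered edge $(x,x')$, the value $U((1-t)e_x+te_{x'})$ is asymptotic as $t\to0$ to a positive multiple of $t$ or of $t\log(1/t)$. Then $\mathcal L_{h_\alpha,U}=\mathcal R_G$.*

*Proof.* For the upper bound, assume $\chi<\infty$. At a full-support prior, the leakage is $\frac1r\log(1+\mathcal E(U))\le\mathcal R_G(C)$. The bound extends by continuity to all priors with $U(\pi)>0$, because every posterior has the same support as the prior.

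For the lower bound, take any channel and the prior $(1-t)e_x+te_{x'}$. If $C_{x,y}>0$, then $p(y)\to C_{x,y}$ and $U(\delta^y)/U(\pi)\to C_{x',y}/C_{x,y}$. Summing over these outputs gives $e^{r\mathcal L_{h_\alpha,U}(C)}\ge M_r(C_x,C_{x'})$. ∎

Priors approaching a point mass are used in a similar way in [8].

### B. Shannon Entropy and the Gini Index

A graph is *complete multipartite* with parts $S_1,\dots,S_k$ if two secrets are adjacent exactly when they lie in different parts. Singleton parts give local RDP. Larger parts protect one attribute of the secret.

**Theorem 2.** *Let $G$ be complete multipartite with parts $S_1,\dots,S_k$. Let $U(\pi)=\sum_iu(\pi(S_i))$, where $u(t)=-t\log t$ or $u(t)=t(1-t)$. Then $\mathcal L_{h_\alpha,U}(C)=\mathcal R_G(C)$ for every channel $C$.*

*Proof.* Both choices satisfy
$$t^2(1-t)^2(-\log u)''(t)\le1\qquad(0<t<1).\tag{7}$$
For $t(1-t)$, the left side is $t^2+(1-t)^2$. For $-t\log t$, it is $(1-t)^2(1-L^{-1}+L^{-2})$ with $L=\log(1/t)$. This is at most $1$ when $L\ge1$. When $L<1$, the inequality $1-t\le L$ bounds it by $L^2-L+1\le1$.

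Put $F=u^{-r}$ and $q(t)=\alpha r/(t^2(1-t)^2)$. Since $u''\le0$ and $\alpha>1$, (7) gives
$$\frac{F''}{F}=r\Big(\alpha\frac{u'^2}{u^2}-\frac{u''}u\Big)\le\alpha r(-\log u)''\le q.$$
The equation $\Phi''=q\Phi$ has the independent solutions
$$F_1(t)=t^\alpha(1-t)^{-r},\qquad F_0(t)=(1-t)^\alpha t^{-r}.$$

We use Sturm's comparison argument. Fix a part $S$ and put $t_0=\pi(S)$. Choose $\Phi=\lambda_0F_0+\lambda_1F_1$ with the same value and derivative as $F$ at $t_0$, and let $N=F-\Phi$. The function $N'F_0-NF_0'$ vanishes at $t_0$ and has derivative $F_0(N''-qN)\le0$. Thus $N/F_0$ is maximal at $t_0$, so $F\le\Phi$ on $(0,1)$. In particular, $\Phi>0$. Since $F_1/F_0$ takes every positive value, $\lambda_0,\lambda_1\ge0$.

Let $P_1$ and $P_0$ be the output distributions given $X\in S$ and $X\notin S$. Every pair across this cut is an edge. Joint convexity therefore gives $M_r(P_i,P_{1-i})\le1+\chi$ for $i=0,1$. By Bayes' rule,
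$$\sum_yp(y)F_i(\delta^y(S))=F_i(t_0)\,M_r(P_i,P_{1-i}).$$
Consequently,
$$\sum_yp(y)F(\delta^y(S))\le(1+\chi)\Phi(t_0)=(1+\chi)F(t_0).$$
Each summand of $U$ is thus dominated, and so is $U$ by Lemma 1. On an edge, $U=u(t)+u(1-t)$, so Lemma 2 applies. ∎

**Remark 2.** The loss in Theorem 2 does not depend on $\alpha$: it is the logarithmic loss or the Brier loss. Varying the outer mean alone recovers the whole RDP curve. At $\alpha=2$, the capacity is $\log(1+\max_{x\sim x'}\chi^2(C_x\|C_{x'}))$, where $\chi^2$ denotes the chi-squared divergence.

### C. The Limit of Bounded Losses

**Theorem 3.** *The following are equivalent:*

1. *$G$ is complete multipartite.*
2. *For some $h$, $f$ and bounded loss $l$, the capacity $\mathcal L_{h,U_{f,l}}$ equals $\mathcal R_G$.*
3. *For some $h$, $f$ and bounded loss $l$, the capacity $\mathcal L_{h,U_{f,l}}$ tracks $\mathcal R_G$.*

Appendix A contains the proof. Here $h$ may be any continuous strictly monotonic function. Complete multipartite graphs have diameter at most two, so no bounded loss captures central RDP on three or more records.

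## V. Central Rényi Differential Privacy

### A. A Construction for Every Connected Graph

We need a form of group privacy. It amounts to iterating the weak triangle inequality of [6], and we include the proof to fix the constants.

**Lemma 3.** *If $\chi<\infty$ and $d(x,z)\le k$, then $M_{rs_k}(C_x,C_z)\le1+\chi$.*

*Proof.* Take $x=x_0,\dots,x_k=z$ with consecutive vertices equal or adjacent. The weights $\lambda_i=s_ka^{k-1-i}$, for $0\le i<k$, sum to one and satisfy $\alpha\lambda_i=r\lambda_{i-1}$. Hence
$$C_{x,y}^{1+rs_k}C_{z,y}^{-rs_k}=\prod_{i=0}^{k-1}\big(C_{x_i,y}^\alpha C_{x_{i+1},y}^{-r}\big)^{\lambda_i}.$$
Sum over $y$ and apply Hölder's inequality. ∎

Suppose $\bar d\ge2$. Put $s=s_{\bar d}$ and $b=\max\{0,\alpha s-1\}$, so that $b<rs$. For $\sigma\in[0,1]$, let
$$W(\sigma)=\operatorname{smin}\big(\sigma^s,\sigma^{b/r}\big),\qquad\text{so that}\qquad 2^{-1/r}\sigma^s\le W(\sigma)\le\sigma^s.\tag{8}$$
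For an ordered edge $(x,x')$ and $\xi\in[0,1)$, define
$$Q=1-(1-\xi)\pi_x,\qquad\sigma=1-(1-\xi)(\pi_x+\pi_{x'}),\qquad U^\xi_{x,x'}=Q+K\,W(\sigma).$$
Only $\xi=0$ is needed outside Appendix C.

The linear term $Q$ detects the edge $(x,x')$ exactly, but it also reacts to secrets far from $x$. The term $W$ offsets that excess, and for $\xi=0$ it vanishes on the edge itself.

**Lemma 4.** *There is a constant $K>0$, depending only on $\alpha$ and $\bar d$, for which every $U^\xi_{x,x'}$ is dominated.*

Appendix B contains the proof.

**Theorem 4.** *For every connected graph $G$, there is an uncertainty $U$, Hölder continuous with exponent $s_{\bar d}$, such that $\mathcal L_{h_\alpha,U}(C)=\mathcal R_G(C)$ for every channel $C$.*

*Proof.* If $\bar d=1$, use the Gini index. Otherwise, define
$$U^\xi=\operatorname*{smin}_{(x,x'):\,x\sim x'}U^\xi_{x,x'},\qquad U=U^0.\tag{9}$$
The function $W$ is concave and nondecreasing with $W(0)=0$. Hence
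$$|W(\sigma)-W(\sigma')|\le W(|\sigma-\sigma'|)\le|\sigma-\sigma'|^s.$$
Thus $U$ is concave and $s$-Hölder. It is dominated by Lemmas 1 and 4.

At the prior $(1-t)e_x+te_{x'}$, we have $U^0_{x,x'}=t$. Every other edge leaving $x$ has value at least $K2^{-1/r}t^s$. For small $t$, every edge leaving another vertex has value at least $1-t$. Since $s<1$, it follows that $U/t\to1$. Lemma 2 completes the proof. ∎

### B. A Matching Lower Bound

Define
$$\kappa=\min_{\emptyset\ne S\subsetneq\mathcal X}\ \max_{z\in S,\ x\notin S}d(z,x).$$

**Theorem 5.** *Let $h$ generate a power mean, and let $U$ be an $s$-Hölder uncertainty. If $\mathcal L_{h,U}$ tracks $\mathcal R_G$, then $s\le s_\kappa$.*

*Proof.* Write the exponent of the mean as $-q$. We first show that $q\ge r$. Otherwise, choose $q'$ with $\max\{q,0\}<q'<r$. Consider a column taking exactly the two values $\eta$ and $\eta^{1+1/q'}$. Since $1+1/q'>a$, (3) gives $\mathcal R_G\to\infty$ as $\eta\to0$. But (1) and (2) give
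$$\sum_yp(y)\big(U(\pi)/U(\delta^y)\big)^{q'}\le1+2^{q'}$$
whenever $U(\pi)>0$. By the power mean inequality, the capacity stays bounded, contradicting (T1).

By (T1), there is a maximal null set $S$. Choose $z\in S$ and $x\notin S$ with $k=d(z,x)\ge\kappa$. Suppose $s>s_\kappa$. Then $qs(a^k-1)>1$, so some $\beta\in(1,a)$ satisfies $qs(\beta^k-1)>1$. Take the column
$$c_u=\eta^{\beta^{d(z,u)}}.$$
On every edge, $c_{u'}\ge c_u^\beta$. By (3), $\mathcal R_G\to0$.

Put $\rho=c_x/c_z=\eta^{\beta^k-1}$. For $j\ge0$, let $\pi^j$ be supported on $S\cup\{x\}$ and proportional there to $c_u^j$. Then $\pi^j_x\le\rho^j$. Maximality of $S$ and Hölder continuity give
$$0<U(\pi^j)\le L\rho^{js}\tag{10}$$
for a constant $L$. Some $j$ must therefore satisfy $U(\pi^{j+1})\le2\rho^sU(\pi^j)$.

Under this prior $\pi^j$, output $1$ has posterior $\pi^{j+1}$. Its probability is at least $\eta/n$, because $z$ has the largest prior mass. Thus
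$$e^{q\mathcal L_{h,U}(C)}\ge\frac\eta n(2\rho^s)^{-q}=\frac{\eta^{\,1-qs(\beta^k-1)}}{2^qn}\longrightarrow\infty,$$
contradicting (T2). ∎

**Theorem 6.** *Let $G$ be the database graph with $m\ge2$ records and $v$ values per record. Consider the Hölder exponents of uncertainties whose capacity, under some power mean, equals $\mathcal R_G$.*

1. *If $v\ge3$, the largest such exponent is $s_m$.*
2. *If $v=2$, their supremum is $s_{m-1}$.*

*Both statements remain true with "tracks" in place of "equals".*

*Proof.* If $v\ge3$, then for any two databases there is a third that differs from both in every record. Every cut therefore separates some pair at distance $m$. Hence $\kappa=\bar d=m$, and Theorems 4 and 5 apply.

If $v=2$, two neighbors $x,x'$ are both at distance at least $m-1$ from the complement $\bar x$. Every cut separates some pair of neighbors, so $\kappa\ge m-1$. Theorem 5 gives the upper bound, and Appendix C gives the construction. ∎

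For example, when $\alpha=2$ and $v\geq3$, the optimal exponent is $1/(2^m-1)$.

### C. Pure Differential Privacy

Let $\varepsilon_G(C)=\max_{x\sim x'}D_\infty(C_x\|C_{x'})$. The max-case capacity of an uncertainty $U$ is $\sup_{U(\pi)>0}\max_y\log\big(U(\pi)/U(\delta^y)\big)$.

**Proposition 1.** *The uncertainty*
$$U(\pi)=\min_{(x,x'):\,x\sim x'}\Big(\pi_{x'}+\bar d\,(1-\pi_x-\pi_{x'})^{1/\bar d}\Big)$$
*has max-case capacity $\varepsilon_G$. Every $s$-Hölder uncertainty with this property has $s\le1/\kappa$.*

*Proof.* Suppose $\varepsilon=\varepsilon_G(C)<\infty$. Join a full-support prior to its posterior $\delta^y$ by the distributions proportional to $\pi_uC_{u,y}^t$, for $0\le t\le1$. Fix an edge, and let $Q=1-\pi_x$ and $\sigma=1-\pi_x-\pi_{x'}$ along this path. Since $\log C_{u,y}$ is $\varepsilon$-Lipschitz in $u$,
$$-\dot Q\le\varepsilon(\pi_{x'}+\bar d\sigma),\qquad-\dot\sigma\le\varepsilon\bar d\sigma.$$
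The term of $U$ for this edge is $A=Q+(\bar d\sigma^{1/\bar d}-\sigma)$, and the bracket is nondecreasing in $\sigma$. The two inequalities give $-\dot A\le\varepsilon A$. Thus $U(\delta^y)\ge e^{-\varepsilon}U(\pi)$, and continuity extends this to all priors. The reverse bound on the capacity follows as in Lemma 2, since $U((1-t)e_x+te_{x'})=t$ for small $t$.

For the second assertion, a null set exists because $\varepsilon_G$ is unbounded. Choose $S,z,x$ as in Theorem 5, and take the column $c_u=\eta e^{-d(z,u)}$. For small $\eta$, it has $\varepsilon_G=1$. The corresponding priors satisfy $U(\pi^j)\ge e^{-j}U(\pi^0)$. As in (10), they also satisfy $U(\pi^j)\le Le^{-j\kappa s}$. Letting $j\to\infty$ gives $s\le1/\kappa$. ∎

## VI. Conclusion

The Kolmogorov–Nagumo framework expresses both local and central RDP as the capacity of one axiomatic adversary who minimizes a loss. Standard entropies suffice in the local model. Beyond complete multipartite graphs, the loss must be unbounded. For power means, we determined the optimal Hölder exponent on database graphs.

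Three cases are not settled here. Theorem 1 does not cover gain-based adversaries with a general concave $h=f$. Theorem 5 is restricted to power means. For general graphs with $\kappa<\bar d$, we only locate the optimal exponent between $s_{\bar d}$ and $s_\kappa$.

## References

[1] M. A. Zarrabian and P. Sadeghi, "An extension of the adversarial threat model in quantitative information flow," *IEEE CSF*, 2025; arXiv:2409.04108.

[2] M. S. Alvim, K. Chatzikokolakis, C. Palamidessi, and G. Smith, "Measuring information leakage using generalized gain functions," *IEEE CSF*, 2012.

[3] M. S. Alvim, K. Chatzikokolakis, A. McIver, C. Morgan, C. Palamidessi, and G. Smith, "Axioms for information leakage," *IEEE CSF*, 2016.

[4] A. Américo, M. Khouzani, and P. Malacaria, "Conditional entropy and data processing: An axiomatic approach based on core-concavity," *IEEE Trans. Inf. Theory*, 2020.

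[5] A. Kamatsuka and T. Yoshida, "A generalized leakage interpretation of alpha-mutual information," arXiv:2601.09406, 2026.

[6] I. Mironov, "Rényi differential privacy," *IEEE CSF*, 2017.

[7] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, 2020.

[8] N. Fernandes, A. McIver, and P. Sadeghi, "Explaining ε in local differential privacy through the lens of quantitative information flow," *IEEE CSF*, 2024.

[9] A. Gilani, G. R. Kurri, O. Kosut, and L. Sankar, "Unifying privacy measures via maximal (α,β)-leakage (MαbeL)," *IEEE Trans. Inf. Theory*, 2024; arXiv:2304.07456.

[10] J. J. Bon, J. Bailie, J. Rousseau, and C. P. Robert, "Persuasive privacy," arXiv:2601.22945, 2026.

[11] K. Chatzikokolakis, N. Fernandes, and C. Palamidessi, "Refinement orders for quantitative information flow and differential privacy," *J. Cybersecurity and Privacy*, 2021.

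[12] K. Chatzikokolakis, G. Cherubin, C. Palamidessi, and C. Troncoso, "Bayes security: A not so average metric," *IEEE CSF*, 2023; arXiv:2011.03396.

## Appendix A: Proof of Theorem 3

The Gini index of Theorem 2 arises from the bounded loss $l(w,x)=\sum_i(w_i-\mathbf 1[x\in S_i])^2$, where $w$ ranges over distributions on the parts. So statement 1 implies statement 2, which implies statement 3.

Assume statement 3. Write $U_{f,l}=\phi\circ U_0$, where $\phi=f^{-1}$ and
$$U_0(\pi)=\inf_w\sum_x\pi_xf(l(w,x)),\qquad0\le f\circ l\le L.$$
The two uncertainties have the same null sets, and at least one null set exists by (T1). Write $z\triangleright x$ if some maximal null set contains $z$ but not $x$. We will show that $\triangleright$ coincides with adjacency.

**Size of $U_0$.** Boundedness gives
$$U_0(\pi)\le L\,\pi(S^c)\quad\text{for every null }S.\tag{11}$$
Let $m_0>0$ be the least value of $U_0$ at the uniform distribution on a nonempty, non-null set. By (1), $U_0(\pi)\ge m_0\min_{u\in T}\pi_u$ for every such set $T$.

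Let $\tau$ be the minimum of $\pi(S^c)$ over null sets $S$. If $\tau>0$, then $T=\{u:\pi_u\ge\tau/n\}$ has $\pi(T^c)<\tau$, so it is not null. Hence
$$U_0(\pi)\ge\frac{m_0}n\,\pi(S^c)\quad\text{for some maximal null }S.\tag{12}$$

**A comparison function.** Fix $b>1$, and let $\eta$ be small enough that $\eta^{b-1}\le\frac12$. Define
$$\Gamma_b(\eta)=\sup_{0<t\le L}\log\frac{\phi(t)}{h^{-1}\big(\eta\,h(\phi(\eta^{b-1}t))+(1-\eta)\,h(\phi(t/2))\big)}.$$
An $h$-mean is nondecreasing in its values, and it does not increase when weight moves to the smaller value. This yields two facts about test channels with $0<c\le\frac12$.

**(a)** *If $p(1)\le\eta$ and $U_0(\delta^1)\ge\eta^{b-1}U_0(\pi)>0$, then the leakage at $\pi$ is at most $\Gamma_b(\eta)$.*

To see this, take $t=U_0(\pi)$. By (1) and (2), $U_0(\delta^0)\ge t/2$.

**(b)** *If $z\triangleright x$, $c_z=2n\eta$ and $c_x=\eta^b$, then the capacity is at least $\Gamma_b(\eta)+\log\lambda$, where $\lambda=m_0/(4nL)$.*

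Let $S$ witness $z\triangleright x$. Given $t$, put mass $t/(4L)$ on $x$ and spread the rest uniformly on $S$. The set $S\cup\{x\}$ is not null, so $U_0(\pi)\ge\lambda t$. Concavity of $\phi$ gives $U_{f,l}(\pi)\ge\lambda\phi(t)$. Moreover, $p(1)\ge\eta$, and (11) gives $U_0(\delta^1)\le\eta^{b-1}t$ and $U_0(\delta^0)\le t/2$. This proves (b).

**The threshold is $b=a$.** Suppose $1<b<a$. Choose any $z\triangleright x$, set $c_z=2n\eta$, and set all other entries to $\eta^b$. Then $\mathcal R_G\to0$ by (3). Fact (b) and (T2) give
$$\limsup_{\eta\to0}\Gamma_b(\eta)<\infty\qquad(1<b<a).\tag{13}$$
If $b>a$, a column taking exactly the values $\eta$ and $\eta^b$ has $\mathcal R_G\to\infty$. Fact (a), with (1), (2) and (T1), gives
$$\Gamma_b(\eta)\to\infty\qquad(b>a).\tag{14}$$
Fix $\beta$ with $1<\beta<a<\beta^2$.

**If $z\triangleright x$, then $z\sim x$.** Otherwise, set $c_z=2n\eta$, $c_x=\eta^{\beta^2}$, and all other entries to $\eta^\beta$. By (3), $\mathcal R_G\to0$. By (b) and (14), the capacity tends to infinity. This contradicts (T2).

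**If $z\sim x$, then $z\triangleright x$.** Otherwise, set $c_z=\eta$, $c_x=\eta^{\beta^2}$, and all other entries to $\eta^\beta$. Now $\mathcal R_G\to\infty$. Given a prior with $U_0(\pi)>0$, choose $S$ by applying (12) to $\delta^1$. Together with (11), this gives
$$\frac{U_0(\delta^1)}{U_0(\pi)}\ge\frac{m_0}{nL}\cdot\frac{\min_{u\notin S}c_u}{p(1)}.$$
We define a number $P\ge p(1)$ by cases.

- If $\delta^1(S^c)\ge\frac12$, take $P=\eta$. By (12), the ratio is at least $m_0/(2nL)$.
- If $x\in S$, take $P=\eta$. Then $\min_{u\notin S}c_u\ge\eta^\beta$.
- In the remaining case, $x\notin S$. Then $z\notin S$ as well, because $z\triangleright x$ fails. Since $\delta^1(S)>\frac12$, we have $p(1)\le2\eta^\beta$. Take $P=2\eta^\beta$.

In every case, the ratio is at least a fixed positive multiple of $P^{\beta-1}$. Fix $b\in(\beta,a)$. For small $\eta$, the ratio is then at least $P^{b-1}$, uniformly over priors. By (a) and (13), the capacity stays bounded. This contradicts (T1).

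We have shown that $z$ and $x$ are equal or nonadjacent exactly when every maximal null set containing $z$ also contains $x$. This relation is transitive, and nonadjacency is symmetric. It is therefore an equivalence relation, so $G$ is complete multipartite. ∎

## Appendix B: Proof of Lemma 4

**An elementary inequality.** For $t>0$, let $\psi_t(u)=u^{-t}-1+t(u-1)$, which is convex and nonnegative. For positive distributions,
$$M_t(P,P')-1=\sum_yP_y\,\psi_t(P'_y/P_y).$$
There is $A\ge1$, depending only on $r$ and $s$, such that
$$\psi_r\big((1-\omega)u+\omega v\big)\le A\big(\psi_{rs}(u)+\psi_r(v)\big)\qquad\big(u,v>0,\ \tfrac13\le\omega\le1\big).\tag{15}$$
If $u\ge\frac12$, convexity bounds the left side by $\psi_r(u)+\psi_r(v)$. The ratio $\psi_r/\psi_{rs}$ is bounded on $[\frac12,\infty)$, because both functions grow linearly and vanish only at $1$, to second order.

If $u<\frac12$, then $\psi_{rs}(u)\ge\psi_{rs}(\frac12)>0$. The argument on the left lies in $[v/3,v+1]$, so the left side is at most $3^rv^{-r}+rv\le3^r(\psi_r(v)+\alpha)$. This proves (15).

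**Notation.** Fix a full-support prior and a channel with $\chi<\infty$. We regard $W$ as the function $W(\sigma)$ of the distribution. Outside $\mathcal E(\cdot)$, the symbols $Q,\sigma,W$ without arguments denote values at the prior. Write
$$p=(1-Q)C_x+QN,\qquad N=(1-\theta)C_{x'}+\theta Z,\qquad\theta=\sigma/Q.$$
Here $N$ and $Z$ are mixtures of rows, and
$$Q(\delta^y)/Q=N_y/p(y),\qquad\sigma(\delta^y)/\sigma=Z_y/p(y).$$
By Lemma 3 and joint convexity, any two mixtures $P,P'$ of rows satisfy
$$M_{rs}(P,P')\le1+\chi.\tag{16}$$

**The slack in $W$.** By (16), $\mathcal E(\sigma^s)\le\chi$. Jensen's inequality gives
$$\mathcal E(\sigma^{b/r})=M_b(p,Z)-1\le(1+\chi)^{b/(rs)}-1\le\frac b{rs}\chi.$$
In (6), the weight of $\sigma^{b/r}$ is $\sigma^{rs-b}/(1+\sigma^{rs-b})$. This is at least $\sigma^{1-s}/2$, because $0<rs-b\le1-s$. Using (8), we obtain
$$W\,\mathcal E(W)\le(W-\gamma\sigma)\chi,\qquad\gamma=2^{-1-1/r}\Big(1-\frac b{rs}\Big)>0.\tag{17}$$

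**The excess in $Q$.** Let $\mu=\sigma/W$, evaluated at the prior. By (8), $\mu\le2^{1/r}$. We claim that
$$(Q+\sigma)\,\mathcal E(Q+\mu W)\le(Q+\sigma+6A\sigma)\chi.\tag{18}$$

Suppose first that $\theta\le\frac12$. Convexity in the first argument gives
$$\mathcal E(Q)=M_r(p,N)-1\le M_r(C_x,N)-1.$$
Write $N=(1-2\theta)C_{x'}+2\theta\bar N$, where $\bar N=(C_{x'}+Z)/2$. By (15) and (16),
$$M_r(C_x,\bar N)-1\le A\big(M_{rs}(C_x,Z)-1+M_r(C_x,C_{x'})-1\big)\le2A\chi.$$
Convexity in the second argument now gives $\mathcal E(Q)\le(1+4A\theta)\chi$. Together with (5) and $\mathcal E(W)\le\chi$, this proves (18).

Suppose next that $\theta>\frac12$, so that $\omega=\sigma/(Q+\sigma)>\frac13$. Put $u_y=Q(\delta^y)/Q$ and $v_y=W(\delta^y)/W$, and take expectations under $p$. Then $\mathbb Eu=1$, and $\mathbb Ev\le1$ by concavity. Also,
$$\mathbb E\psi_{rs}(u)\le\chi,\qquad\mathbb E\psi_r(v)+r\,\mathbb E(1-v)=\mathcal E(W)\le\chi.$$
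Using (15),
$$\mathcal E(Q+\mu W)=\mathbb E\psi_r\big((1-\omega)u+\omega v\big)+r\omega\,\mathbb E(1-v)\le2A\chi.$$
Since $Q+\sigma<3\sigma$, (18) follows.

**Combining the estimates.** Set $K=2^{1/r}+6A/\gamma$, and split $Q+KW=(Q+\mu W)+(K-\mu)W$. By (5), (17) and (18),
$$(Q+KW)\,\mathcal E(Q+KW)\le\big(Q+KW+6A\sigma-(K-\mu)\gamma\sigma\big)\chi\le(Q+KW)\chi.\qquad∎$$

## Appendix C: The Construction for Binary Records

For $m=2$, the graph is complete bipartite, and Theorem 2 gives the exponent $s_1=1$. Assume $m\ge3$, and put $s'=s_{m-1}$.

For an edge $e=\{x,x'\}$, the set $S_e=\{x,x',\bar x,\bar x'\}$ is a proper subset of $\mathcal X$. Every pair it separates is at distance at most $m-1$. Let $P_1$ and $P_0$ be the output distributions given $X\in S_e$ and $X\notin S_e$. Convexity and Lemma 3 give
$$M_{rs'}(p,P_0)\le M_{rs'}(P_1,P_0)\le1+\chi.$$
Therefore $T(\pi)=\operatorname{smin}_e\,\pi(S_e^c)^{s'}$ is dominated. It is concave and $s'$-Hölder, and it vanishes at every prior supported on an edge.

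With $U^\xi$ and $U$ as in (9), define
$$\widetilde U=\sum_{k\ge2}A_k,\qquad A_k=\operatorname{smin}\big(2^{-k^2}U^{1/k},\ k!\,T\big).$$
The functions $U^{1/k}$ are uniformly bounded and converge uniformly to $U$. The series thus converges uniformly, and $\widetilde U$ is a dominated uncertainty by Lemmas 1 and 4.

The slope of $W$ on $[1/k,1]$ is at most $k$, so $U^{1/k}$ is $O(k)$-Lipschitz. Hence
$$|A_k(\pi)-A_k(\pi')|=O\big(\min\{2^{-k^2},\ k!\,\|\pi-\pi'\|^{s'}\}\big).$$
For every $\vartheta\in(0,1)$, the series $\sum_k2^{-(1-\vartheta)k^2}(k!)^\vartheta$ converges. So $\widetilde U$ is Hölder with every exponent below $s'$.

It remains to bound the capacity from below. Fix a channel and a prior $\pi$ supported on an edge, with $U(\pi)>0$. On the segment from $\pi$ to the uniform distribution, $T$ vanishes only at $\pi$. For large $k$, we can therefore choose $\pi^k\to\pi$ on this segment with
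$$T(\pi^k)=2^{-k^2}\sqrt k/k!.$$
The term $A_k$ alone gives $\liminf_k2^{k^2}\widetilde U(\pi^k)\ge U(\pi)$.

Let $y$ have positive probability under $\pi$, and let $\delta^{k,y}$ be its posterior under $\pi^k$. By (1), $T(\delta^{k,y})=O(T(\pi^k))$. At this posterior, the terms with index below $k$ sum to $O(2^{-k^2}/\sqrt k)$. Those with index above $k$ sum to $o(2^{-k^2})$. Consequently,
$$\limsup_k2^{k^2}\widetilde U(\delta^{k,y})\le U(\delta^y).$$
The capacity of $\widetilde U$ is thus at least the leakage of $U$ at $\pi$. By the proofs of Lemma 2 and Theorem 4, the supremum of these leakages is $\mathcal R_G(C)$. Since $\widetilde U$ is dominated, $\mathcal L_{h_\alpha,\widetilde U}=\mathcal R_G$. ∎
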